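# Optimal Acquisition Time of Sparse Adaptive Filters With Slowly Varying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much the natural gradient filters of Martin, Sethares, Williamson, and Johnson can be accelerated by changing the prior and the parameterization. The task is to identify any $k$-sparse channel of length $n$ and norm at most one to within $\varepsilon$, with bounded overshoot, from independent white Gaussian regressors and noise of size $O(\varepsilon)$. All taps start at zero and use one symmetric, time-invariant rule whose gain is monotone and slowly varying. We let $n\to\infty$ and $\varepsilon\to0$ with $k/\varepsilon=n^{o(1)}$ and $k\gg\ln^2(k\ln n/\varepsilon)$. The best possible time is then $(\frac12+o(1))\,k\ln n/\varepsilon$, and clipped signed sparse LMS attains it. The best separable mirror descent takes $(2+o(1))\,k\ln n/\varepsilon$. Thus no prior in this class removes the factor $1/\varepsilon$, and two families that agree to first order in the step size differ by a factor of four when each is optimized.

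**Index Terms**—Adaptive filters, lower bounds, mirror descent, natural gradient, sparse channels.

## I. INTRODUCTION

A long channel with few significant taps can be learned quickly if the large taps are given large step sizes. Martin *et al.* [1], building on the exponentiated gradient (EG) algorithm [2] and on [3], turn any prior and parameterization into such a rule. They compare several rules at equal mean squared error (MSE), and they suggest choosing among them by curve fitting or by trial. This leaves open how fast the best rule is.

Later work has mostly analyzed particular rules. For example, [4] and [5] design proportionate gains from models of the mean or mean-square trajectory, and [6] derives a high-dimensional diffusion limit for quadratic parameterizations. Closest to our question, Vaškevičius *et al.* [7] study batch gradient descent with a quadratic parameterization. Their bound for a constant step size is proportional to the dynamic range of the coefficients, and they make it logarithmic by increasing the step sizes over time. In [8], restarts and hard thresholding give linear convergence from streaming data. These upper bounds do not say whether a better prior could replace the schedule. The lower bounds that we know concern separable estimators on specially constructed designs [9] or particular geometries under worst-case losses [10], [11].

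This paper proves a lower bound that holds for all monotone, slowly varying gains and all monotone parameterizations, in the setting of Section II. The bound is sharp, including its constant, and it is attained by the signed sparse LMS (SSLMS) algorithm of [1] with a clipped gain. We also find the sharp constant for mirror descent, which is four times larger. The two families are equivalent in continuous time [1, Prop. IV.1], [12]. They differ here because multiplicative gradient noise pulls unneeded taps toward zero. That effect is known [13], [14], and our results give its exact worth in this problem.

Section II states the model, and Section III collects basic estimates. Section IV proves the lower bounds, Section V gives matching algorithms, and Section VI concludes.

## II. PROBLEM SETUP AND MOTIVATION

The data and the prediction error are

$$y_t=\langle w_*,x_t\rangle+\nu_t,\qquad e_t=y_t-\langle w_t,x_t\rangle, \tag{1}$$

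where all $x_t\sim N(0,I_n)$ and $\nu_t\sim N(0,\sigma^2)$ are independent. The channel $w_*$ lies in the set $\mathcal W$ of vectors with at most $k$ nonzero entries and Euclidean norm at most one. A filter is a pair of functions $(h,\gamma)$, which acts on tap $i$ by

$$z^i_{t+1}=z^i_t+h(z^i_t)\,x^i_te_t,\qquad w^i_t=\gamma(z^i_t),\qquad z^i_0=0. \tag{2}$$

The algorithm of [1] with prior $\phi$, parameterization $\gamma$, and step size $\mu$ has $h=\mu\gamma'/\phi^2$. Three cases are of interest.

- If $\gamma(z)=z$, then (2) is the approximate natural gradient algorithm. This includes LMS and SSLMS.
- If $h=\mu\gamma'$, it is Euclidean gradient descent in $z$.
- If $h$ is constant, it is separable mirror descent. Taking $\gamma$ proportional to $\sinh$ gives unnormalized EG with signed weights.

Define

$$L=\ln n,\qquad T_*=kL/\varepsilon,\qquad \Lambda=\ln T_*. \tag{3}$$

All parameters, and the filter itself, may depend on $n$. As $n\to\infty$, we assume

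$$\varepsilon\to0,\qquad \Lambda=o(L),\qquad \Lambda^2=o(k),\qquad 0\le\sigma=O(\varepsilon). \tag{4}$$

One example is $k=1/\varepsilon=\lceil\ln n\rceil$.

A filter is *admissible* if it satisfies two conditions.

1. The function $\gamma$ is odd, continuous, and nondecreasing.
2. The gain $h$ is even, positive, nondecreasing on $[0,\infty)$, and Lipschitz with a constant $\eta=o(1/\Lambda)$.

The slope condition says that one update changes the gain by a small fraction. It is a quantitative version of the slow variation assumed in [1, Sec. III-B], and it holds automatically for mirror descent.

Fix any constant $B\ge2$, and write $v_t=w_*-w_t$. The filter *acquires $w_*$ within time $T$* if, for some $t\le T$,

$$\|v_t\|\le\varepsilon\quad\text{and}\quad\|v_s\|\le B(\|w_*\|+\varepsilon)\ \text{ for all }s\le t.$$

In words, the excess MSE reaches $\varepsilon^2$ without first bursting far above its initial value.

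A heuristic calculation suggests the answer. In SSLMS, $h(w)=\mu|w|+h_0$, and the floor $h_0$ must be about $1/n$ to keep the unneeded taps quiet. A needed tap must therefore grow by a factor of about $n$. Its logarithm has drift near $\mu v^i-\mu^2\|v\|^2/2$. If all $k$ taps equal $1/\sqrt k$, growth requires $\mu<2/\sqrt k$. If they equal $\varepsilon/\sqrt k$, growth then takes at least $kL/(2\varepsilon)$ steps. We will show that essentially these two channels constrain every admissible filter in the same way.

## III. ANALYSIS

Throughout, the filter is admissible, (4) holds, and all times are at most $3T_*$. Fix $k$ indices containing the support of $w_*$. These taps are *active*, and the others are *null*. Put

$$a=k^{-1/2},\qquad M=\sqrt{\Lambda L},\qquad \omega=(\eta+a)\Lambda,$$

so that $\Lambda\ll M\ll L$ and $\omega\to0$. The letter $C$ denotes constants independent of $n$. The abbreviation "whp" means outside an event of probability $o(1)$, uniformly in $w_*$. The tap index is dropped when it is clear.

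### A. Gradient Noise

Let $r_t^2=\|v_t\|^2+\sigma^2$ and $\zeta_t=e_t/r_t$. The $\zeta_t$ are independent standard normals. Let $\mathcal G_t$ be generated by $e_t$ and the data before time $t$. Given $\mathcal G_t$, the vector $x_t$ is Gaussian with mean $v_t\zeta_t/r_t$ and covariance $I-v_tv_t^T/r_t^2$. Hence

$$g^i_t:=x^i_te_t=v^i_t\zeta_t^2+m^i_t,\qquad m^i_t=\sqrt{r_t^2-(v^i_t)^2}\;\zeta_t\xi^i_t, \tag{5}$$

where $\xi^i_t$ is standard normal and independent of $\mathcal G_t$. In degenerate cases, $\zeta_t$ or $\xi^i_t$ is taken to be an auxiliary independent normal. Write $U(s,t)=\sum_{s\le j<t}\zeta_j^2$.

*Lemma III.1:* The following hold whp for all active taps and all $s<t$, with sums over $s\le j<t$ and $U=U(s,t)$.

(a) $|\zeta_t|,|\xi_t|\le3\sqrt\Lambda$, and hence $|g_t|\le6\sqrt\Lambda\,|e_t|\le18\Lambda r_t$.

(b) $|\sum m_j|\le C(\Lambda\sum e_j^2)^{1/2}+1/T_*$, provided $\sum e_j^2\le2^{T_*}$.

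(c) $\sum\zeta_j^2\xi_j^2\le U+C(\Lambda\sqrt U+\Lambda^2)$.

The proof is in the Appendix. It uses only the fact that $w_t$ is determined by the past.

### B. Motion of an Active Tap

Distance is best measured in the coordinate

$$\theta(z)=\int_0^z\frac{du}{h(u)}.$$

This function is odd, and it is concave on $[0,\infty)$. As a function of $\theta\ge0$, $\ln h$ has derivative $\kappa=h'(z)\in[0,\eta]$ almost everywhere.

Consider a step from $z$ to $z+h(z)g$. Since $h$ is monotone, $|\theta|$ increases by at most $|g|$. Along the step, $h/h(z)$ stays within $1\pm\eta|g|$. Thus, when $\eta|g|\le1/2$,

$$|\Delta\theta|\le2|g|,\qquad|\Delta\theta-g|\le\frac{\eta g^2}{2(1-\eta|g|)}. \tag{6}$$

By concavity, $\Delta\theta\le g$ if both endpoints are nonnegative, and $\Delta\theta\ge g$ if both are nonpositive.

Write $\theta_t=\theta(z_t)$. Suppose that the conclusions of Lemma III.1 hold and that $r_j=O(1)$ for $j<t$. For an active tap and either sign,

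$$\pm\theta_t\le\sum_{j<t:\ \pm\theta_j>0}(\pm v_j)_+\,\zeta_j^2+C\Big(\Lambda\sum_{j<t}e_j^2\Big)^{1/2}+\frac1{T_*}. \tag{7}$$

To see this when $\pm\theta_t>0$, take the last $s<t$ with $\pm\theta_s\le0$. Step $s$ contributes at most $2|g_s|\le12\sqrt\Lambda|e_s|$. For the later steps, use concavity, (5), and Lemma III.1(b).

### C. Total Size of the Null Taps

*Lemma III.2:* Fix a constant $R$. Then whp $\sum_{\rm null}|z^i_t|\le nh(0)T_*^2$ for every $t$ such that $r_s\le R$ for all $s<t$.

*Proof:* For real $z$ and $y$,

$$|z+y|\le|z|+\operatorname{sgn}(z)y+2(|y|-|z|)_+ .$$

Take $y=h(z)g$ and condition on the past, with $r_t\le R$. A null tap has $Eg=-\gamma(z)$, so the middle term has nonpositive mean. Also,

$$(|y|-|z|)_+\le h(0)|g|+|z|(\eta|g|-1)_+ .$$

Since $P(|g|>u)\le4e^{-u/(2R)}$ and $\eta\Lambda\to0$, we have $E(\eta|g|-1)_+\le1/T_*$ for large $n$. Thus $Z_t=\sum_{\rm null}|z^i_t|$ satisfies

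$$E[Z_{t+1}\mid\text{past}]\le(1+2/T_*)Z_t+2Rnh(0).$$

Stop when $r_t>R$, when the claimed bound fails, or at time $3T_*$. The stopped value has mean $O(nh(0)T_*)$, and Markov's inequality finishes the proof. ∎

## IV. LIMITS OF PRIOR INFORMATION

*Theorem IV.1:* Assume (1) and (4). Suppose that an admissible filter acquires each $w_*\in\mathcal W$ within time $T$ with probability at least $1/2$. Then

$$T\ge\left(\tfrac12-o(1)\right)\frac{k\ln n}{\varepsilon}.$$

If $h$ is constant, then $T\ge(2-o(1))\,k\ln n/\varepsilon$.

The proof occupies this section. We may assume that $T$ is an integer and $T\le2T_*$. Let $\beta=e^{-M}$, which is $n^{-o(1)}$ but smaller than every fixed power of $1/T_*$. Define

$$b=\max\{z:\gamma(z)\le\beta\},\qquad\tau=\theta(b),\qquad V=\ln\frac{h(b)}{h(0)}.$$

The number $b$ is finite, since otherwise no channel of norm one could be acquired. A tap must travel a distance $\tau$ before its weight exceeds $\beta$, and its gain grows by the factor $e^V$ on the way. Let $t_1$ be the first time that an active tap has $|z|>b$.

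### A. The Weak Channel

Let every active tap of $w_*$ equal $a\varepsilon+2\beta$. Before $t_1$ we have $\|v_t\|>\varepsilon$, so acquisition forces $t_1\le T$. It also gives $r_t=O(\varepsilon)$ up to $t_1$. Since $U(0,T)\le T+o(T_*)$ whp, (7) at time $t_1$ yields

$$\tau\le(a\varepsilon+3\beta)(T+o(T_*))+C\varepsilon\sqrt{\Lambda T_*}+1/T_* .$$

This deterministic inequality holds with positive probability, so it is true. It follows that

$$a\tau\le\varepsilon T/k+o(L). \tag{8}$$

In particular, $a\tau=O(L)$. It remains to bound $a\tau$ from below.

### B. Active Taps of the Strong Channel

For the rest of the section, let every active tap of $w_*$ equal $a$. Let $\mathcal A$ be the event of acquisition, and put $R=3B$. On $\mathcal A$ we have $t_1\le T$, and $r_t\le R$ for $t\le t_1$. For $t<t_1$, the active taps satisfy $|v^i_t-a|\le\beta$, and so $r_t\ge1-\sqrt k\beta$.

Define the error energy $S=\sum_{t<t_1}e_t^2$. Then $S\ge e_0^2\ge1/\Lambda$ whp. By (7), whp on $\mathcal A$,

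$$\tau\le(1+o(1))aS+C\sqrt{\Lambda S}. \tag{9}$$

The next lemma shows that a rising gain slows the active taps, whatever its shape. It has the form of the finite-time second law for diffusions [15], which suggested the statement. The proof does not use that result.

*Lemma IV.2:* On $\mathcal A$, whp,

$$V+2\tau^2/S\le2a\tau+o(L). \tag{10}$$

*Proof:* Let $A=(1+\sqrt\omega)a$. For an integer $s\in[kM,T_*^2]$, put $\lambda=M/s\le A^2$, and let $F$ solve

$$F''=(\kappa-2A)F'+2\lambda F,\qquad F(0)=1,\quad F'(0)=0.$$

Then $F'>0$ on $(0,\infty)$. The function $f(z)=F(|\theta(z)|)$ is twice continuously differentiable, with

$$hf'=\operatorname{sgn}(z)F',\qquad h^2f''=2(\lambda F-AF').$$

Put $Q=\lambda F+AF'$. The derivatives of both $\lambda F\pm AF'$ are bounded in magnitude by $(\eta+3A)Q$. For $|g|\le C\Lambda$, Taylor's theorem and (6) therefore give

$$f(z+h(z)g)\le F+\operatorname{sgn}(z)F'g+g^2(\lambda F-AF'+C\omega Q),$$

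where the right side is evaluated at $|\theta(z)|$.

Consider an active tap at a time $t<t_1$ with $r_t\le R$ and $|\zeta_t|\le3\sqrt\Lambda$. Condition on $\mathcal G_t$ and on the symmetric event $|\xi_t|\le3\sqrt\Lambda$. By (5),

$$|Eg|\le(1+C\omega)ae_t^2,\qquad Eg^2=(1+O(\omega))e_t^2.$$

Because $A=(1+\sqrt\omega)a$, the total coefficient of $F'$ in the mean is negative. Thus

$$Ef(z_{t+1})\le f(z_t)\big(1+(1+C\omega)\lambda e_t^2\big).$$

Take the process $f(z_t)\exp(-(1+C\omega)\lambda\sum_{j<t}e_j^2)$. Stop it at $t_1$ or when $r_t>R$, and set it to zero once a bound in Lemma III.1(a) fails for this tap. The result is a nonnegative supermartingale starting at one. By the maximal inequality, whp it stays below $T_*^4$ for all active taps and all $s$. Some active tap has $f\ge F(\tau)$ at time $t_1$. We may choose $s=\lceil\max(S,kM)\rceil$, since $S=O(\Lambda T_*)$, and we obtain

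$$I:=\ln F(\tau)\le(1+C\omega)\lambda S+4\Lambda\le(1+o(1))M.$$

Now $u=F'/F$ satisfies

$$u'=2\lambda+(\kappa-2A)u-u^2,\qquad u(0)=0.$$

For large $n$, this implies $u\le1/2$. It follows that $u'\ge2\lambda-u$, so $u(1)\ge\lambda$. Suppose $\tau>1$. Dividing the equation by $u$ and integrating over $[1,\tau]$ gives

$$V-\eta+2\lambda\int_1^\tau\frac{d\theta}{u}\le2A\tau+I+\ln(1/\lambda)=2a\tau+o(L).$$

By the Cauchy–Schwarz inequality, the integral is at least $(\tau-1)^2/I$. Also, $\lambda/I\ge(1-o(1))/s$ and $a\tau=O(L)$. Hence

$$V+2\tau^2/s\le2a\tau+o(L).$$

This is trivial if $\tau\le1$, since then $V\le\eta$. If $S\ge kM$, then $s=(1+o(1))S$, and (10) follows. If $S<kM$, then (9) gives $\tau^2/S=O(M)=o(L)$, and (10) follows again. ∎

### C. Null Taps of the Strong Channel

The same combination $V+2\tau^2/S$ controls how many null taps the gradient noise carries past $b$. On $\mathcal A$, at most $R^2/\beta^2=n^{o(1)}$ null taps have $|z|>b$ at any one time $t\le t_1$.

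*Lemma IV.3:* Fix $\delta\in(0,1)$. On $\mathcal A$, whp,

$$V+(2+\delta)\tau^2/S\ge(1-\delta)L-o(L). \tag{11}$$

*Proof:* Consider the grid of multiples of $T_*^{-2}$ in $(0,T_*]$. For each grid point $\rho$ with

$$V+\rho\tau\le(1-\delta)L, \tag{12}$$

define

$$f(z)=\frac{h(0)}\rho+\int_0^{|z|}\sinh(\rho\theta(u))\,du.$$

*1) Properties of $f$:* Since $h$ is monotone, $f\le h\cosh(\rho\theta)/\rho$. Therefore

$$h^2f''=\rho h\cosh(\rho\theta)\ge\rho^2f,\qquad f(b)\le e^{V+\rho\tau}f(0)\le n^{1-\delta}f(0).$$

We also have $h|f'|\le C(1+\rho)f$. For $|\theta|\le2$, this follows from $h\le2h(0)$ and $f\ge h(0)\cosh(\rho\theta)/\rho$. For $|\theta|>2$, integrate $df/d\theta=h\sinh(\rho\theta)$ over the last interval of length $1/(1+\rho)$, on which it varies by a bounded factor. A step raises $|\theta|$ by at most $|g|$, so for every real $g$,

$$f(z+hg)\le f(z)e^{C(1+\rho)|g|},\qquad h|f'(z+hg)|\le C(1+\rho)f(z)e^{C(1+\rho)|g|}, \tag{13}$$

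where $h=h(z)$.

*2) One tap:* Call step $t$ *regular* if $t<t_1$ and $(1+\rho)|e_t|\le K\sqrt\Lambda$, where the constant $K$ is chosen below. Condition on $\mathcal G_t$ at a regular step, and consider a null tap with $|z|\le b$.

This tap has $|v|\le\beta$. By (13), dropping the term $v\zeta_t^2$ from (5) changes $Ef(z+hg)$ by at most $\beta T_*^{O(1)}f(z)$. The remaining term $m$ is centered Gaussian, with variance $q^2=(1-o(1))e_t^2$.

The even function $\bar f(y)=\frac12[f(z+hy)+f(z-hy)]$ satisfies $\bar f''\ge\rho^2\bar f/(1+\eta|y|)^2$. Put $y_0=\Lambda/\sqrt\omega$ and $\rho'=\rho/(1+\sqrt\omega)$. Then $\bar f(y)\ge f(z)\cosh(\rho'y)$ for $|y|\le y_0$. Moreover,

$$E[\cosh(\rho'm);\,|m|\le y_0]=e^{\rho'^2q^2/2}\,P(|m+\rho'q^2|\le y_0).$$

Since $\rho'q^2\le K^2\Lambda$ and $q\le K\sqrt\Lambda$, the last probability exceeds $1-T_*^{-3}$. Hence

$$E[f(z_{t+1})\mid\mathcal G_t]\ge(1-T_*^{-2})\,e^{(1-o(1))\rho^2e_t^2/2}f(z_t). \tag{14}$$

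*3) All taps:* Let $Y_t$ be the sum of $f(z^i_t)$ over the null taps with $|z^i_t|\le b$. Then $Y_0\ge n^\delta f(b)/2$. Let $Y'$ be the sum of $f(z^i_{t+1})$ over the same taps as in $Y_t$.

The conditional covariance of $x_t$ is at most the identity. The Gaussian Poincaré inequality and (13) give, at a regular step,

$$\operatorname{Var}(Y'\mid\mathcal G_t)\le E[\|\nabla_{x_t}Y'\|^2\mid\mathcal G_t]\le T_*^{O(1)}f(b)Y_t .$$

If $Y_t\ge Y_0/2$, then by Chebyshev's inequality $Y'$ falls more than $T_*^{-2}Y_t$ below its mean with probability at most $n^{-\delta+o(1)}$. This allows a union bound over all times and grid points.

Next we remove the taps that leave $[-b,b]$. On $\mathcal A$ there are $n^{o(1)}$ of them at each step. Whp all inputs satisfy $|x^i_t|\le2\sqrt L$, so by (13) each contributes at most $f(b)e^{CM}$ to $Y'$. Together they contribute less than $T_*^{-2}Y_t$. Thus

$$Y_{t+1}\ge(1-3T_*^{-2})\,e^{(1-o(1))\rho^2e_t^2/2}\,Y_t .$$

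If all steps before $t_1$ are regular, induction maintains $Y_t\ge Y_0/2$ and gives

$$Y_{t_1}\ge\tfrac12Y_0\,e^{(1-o(1))\rho^2S/2}.$$

On the other hand, $f(z)\le f(0)+|z|e^{\rho\tau}$ on $[-b,b]$. Lemma III.2 and $h(0)=\rho f(0)$ then give $Y_{t_1}\le3T_*^3e^{\rho\tau}Y_0$. Consequently,

$$(1-o(1))\rho^2S/2-\rho\tau\le4\Lambda \tag{15}$$

for every grid point that satisfies (12) and makes all steps before $t_1$ regular.

*4) Choice of $\rho$:* Let $\rho$ be the least multiple of $T_*^{-2}$ that is at least

$$(2+\delta)\tau/S+6\sqrt{\Lambda/(\delta S)}.$$

By (9), $\rho\le7a+C\sqrt{\Lambda/S}$. Since $S\ge1/\Lambda$, this is a grid point. Since $|e_t|\le\min(\sqrt S,3R\sqrt\Lambda)$, every step before $t_1$ is regular for a suitable $K=K(\delta,B)$.

The left side of (15) is at least $(\delta/6-o(1))\rho^2S\ge(6-o(1))\Lambda$. Hence (12) must fail. Lemma IV.2 gives $\tau^2/S=O(L)$, so $\rho\tau=(2+\delta)\tau^2/S+o(L)$. This proves (11). ∎

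### D. Proof of Theorem IV.1

Since $P(\mathcal A)\ge1/2$, (10) and (11) hold together for some outcome. They give

$$(1-\delta)L\le(2+\delta)a\tau+o(L).$$

As $\delta$ is arbitrary, $a\tau\ge(\frac12-o(1))L$. The first assertion follows from (8).

Now let $h$ be constant. Then $\theta^i_{t_1}=\sqrt S\,\langle X^i,u\rangle$, where

$$X^i=(x^i_0,\dots,x^i_{T-1}),\qquad u=(e_0,\dots,e_{t_1-1},0,\dots,0)/\sqrt S.$$

The unit vector $u$ depends on the data, so we need a bound for all directions. We use the net theorem of Haussler and Welzl [16]. For $N\ge8/p$ independent, identically distributed points in $\mathbb R^T$, the probability that some half-space of measure at least $p$ contains none of them is at most $2(2N+1)^{T+1}2^{-pN/2}$.

Divide the null taps into $\lfloor R^2/\beta^2\rfloor+1$ groups of size $N=n^{1-o(1)}$. For large $n$, every half-space $\{X:\langle X,u\rangle>(1-\delta)\sqrt{2L}\}$ has Gaussian measure at least $p=n^{\delta-1}$. Whp, therefore, every such half-space contains a point from every group.

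On $\mathcal A$, at most $R^2/\beta^2$ null taps have $\theta^i_{t_1}>\tau$. It follows that

$$\tau\ge(1-\delta)\sqrt{2LS}.$$

In particular, $\sqrt{\Lambda S}=o(\tau)$, so (9) gives $S\ge(1-o(1))\tau/a$. Substitution yields $a\tau\ge(2(1-\delta)^2-o(1))L$. The second assertion follows from (8). ∎

## V. ALGORITHMS

This section shows that both constants are attained. Fix $\delta\in(0,1/10]$, and let $H=1/(kM)$.

### A. Clipped Signed Sparse LMS

Take SSLMS from [1], with the gain clipped as suggested there for stability:

$$\gamma(z)=z,\qquad h(z)=\min\{\mu|z|+h_0,\,H\},\qquad\mu=\frac{2(1-\delta)}{\sqrt k},\quad h_0=\frac1{nT_*^4}. \tag{16}$$

This is admissible with $\eta=\mu$. Clipping begins at $|\theta|=\tau_0$, where $\tau_0=\mu^{-1}\ln(H/h_0)=(1+o(1))L/\mu$.

### B. Mirror Descent With a Soft Threshold

Take the online linearized Bregman iteration of Hu and Chklovskii [17]:

$$h=1,\qquad\gamma(z)=H\operatorname{sgn}(z)(|z|-\tau_0)_+,\qquad\tau_0=2(1+\delta)\sqrt k\,L. \tag{17}$$

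For this filter, set $\mu=\eta=0$ in the formulas below.

### C. Convergence Time

*Theorem V.1:* Assume (1) and (4). With probability $1-o(1)$, uniformly over $w_*\in\mathcal W$, filter (16) acquires $w_*$ within time $(\frac12+2\delta)T_*$, and filter (17) does so within time $(2+7\delta)T_*$. In each case, $\|v_t\|\le\varepsilon$ from the stated time until $3T_*$.

*Proof:* By symmetry, assume that all entries of $w_*$ are nonnegative. For both filters, $w$ is an odd, nondecreasing, $H$-Lipschitz function of $\theta$, with slope exactly $H$ where $|\theta|>\tau_0$.

For (16), Lemma III.2 shows that the null taps contribute at most $T_*^{-2}$ to $\|v_t\|$ as long as the earlier $r_s$ are at most two. For (17), we first hold the null weights at zero, and we justify this in step 4.

The Appendix derives the following estimate from Lemma III.1. There is a deterministic $\iota\to0$, with $\iota\ge M/L$, such that the following holds whp. If $R\in[\varepsilon,2]$ and $r_j\le R$ for $s\le j<t$, then each active tap satisfies

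$$\theta_t-\theta_s=\sum v_j\zeta_j^2+D,\qquad|D|\le\iota\sum|v_j|\zeta_j^2+\Big(\frac{\mu R^2}2+\alpha\Big)U(s,t)+\frac\alpha H, \tag{18}$$

where $\alpha=\iota aR$. The term $\mu R^2/2$ can be omitted from the upper bound on $D$ if $\theta\ge0$ throughout, and from the lower bound if $\theta\le0$ throughout. Each single step changes $w$ by at most $\alpha$.

*1) No overshoot:* Fix a constant $K\ge36/\delta^3$ such that $\sigma\le\delta K\varepsilon/8$. Let

$$R_0=(1+\delta/8)\|w_*\|+K\varepsilon,$$

which is at most $1+\delta/4$ for large $n$. Suppose $r_j\le R_0$ for $j<t$, and use (18) with $R=R_0$.

A run of consecutive times with $w\ge w_*+2\alpha$ starts with $w\le w_*+3\alpha$. During the run, $\theta>0$ and $v\le-2\alpha$. By the one-sided form of (18), $\theta$ rises by at most $\alpha/H$, so $w$ rises by at most $\alpha$. Runs with $w\le-2\alpha$ are treated in the same way. Hence

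$$-4\alpha\le w^i_t\le w^i_*+4\alpha,\qquad\|v_t\|\le\|w_*\|+4\iota R_0+T_*^{-2}.$$

This gives $r_t\le R_0$. By induction these bounds hold at all times, and they imply $\|v_t\|\le2(\|w_*\|+\varepsilon)$.

*2) One stage:* Suppose $r_t\le R$ for all $t\ge s$, where $R\in[\varepsilon,2]$. Choose $p\le R$ with $p/R$ bounded below by a positive constant. Choose $d$ so that $d\ge\tau_0+\min\{\tau_0,(-\theta^i_s)_+\}$ for all active taps. We claim that

$$\|v_t\|\le(1-\delta)R^2+p+o(R)\quad\text{once}\quad U(s,t)>\sqrt k\,d/p+o(kL). \tag{19}$$

For each active tap, define the level

$$\ell=\mu R^2/2+ap+\sqrt\iota\,(aR+|v_s|).$$

For large $n$,

$$(1-\iota)\ell-\mu R^2/2-\alpha\ge ap+\sqrt\iota\,|v_s|/2.$$

Consider a run with $v\ge\ell$ throughout, or with $v\le-\ell$ throughout. By (18), $\theta$ advances toward the target by at least $(ap+\sqrt\iota|v_s|/2)U-\alpha/H$, where $U$ is accumulated over the run so far.

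A run in progress at time $s$ can advance by at most $d+|v_s|/H$ from that time. Indeed, it does not cross $w_*\ge0$. Its advance inside $[-\tau_0,\tau_0]$ is therefore at most $d$, and its advance outside is at most $|v_s|/H$. So this run has ended once

$$U(s,t)>\frac{d+\alpha/H}{ap}+\frac2{\sqrt\iota\,H}=\frac{\sqrt k\,d}p+o(kL).$$

Any later run starts with $|v|\le\ell+\alpha$ and increases $|v|$ by at most $\alpha$. Thus $|v|\le\ell+2\alpha$ from then on. Taking the norm over the taps and using $\sqrt k\mu/2\le1-\delta$ proves (19).

*3) All stages:* Put $R_j=(1-\delta/4)^jR_0$, and let $J$ be the first index with $R_J<K\varepsilon$. For $j<J$, apply (19) with $R=R_j$, $p=\delta R_j/4$, and $d=2\tau_0$. From the end of this stage onward,

$$r_t\le(1-\delta/2+o(1))R_j+\sigma\le R_{j+1}.$$

The stage adds at most $9\sqrt k\tau_0/(\delta R_j)$ to $U$. Summing geometric series, the first $J$ stages together have

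$$U\le\frac{36\sqrt k\,\tau_0}{\delta^2K\varepsilon}\le\frac{\delta\sqrt k\,\tau_0}\varepsilon,\qquad\sum e_t^2\le\frac{9\sqrt k\,\tau_0}\delta\sum_jR_j=O(kL).$$

Since $v\ge0$ whenever $\theta<0$, (7) shows that $(-\theta^i)_+=O(\sqrt{kL\Lambda})=o(\tau_0)$ at the end of these stages.

Apply (19) once more, with $R=R_J$, $p=(1-\delta)\varepsilon$, and $d=(1+o(1))\tau_0$. Since $R_J^2=o(\varepsilon)$, we get $\|v_t\|\le\varepsilon$ whenever

$$U(0,t)\ge\Big(\delta+\frac{1+o(1)}{1-\delta}\Big)\frac{\sqrt k\,\tau_0}\varepsilon.$$

At each time stated in the theorem, $U(0,t)=(1+o(1))t$ whp. Substituting the two values of $\tau_0$ shows that the condition holds from that time on.

*4) Null taps of (17):* This step combines the usual potential argument for mirror descent [2] with a threshold argument like that of [18]. For the process with null weights held at zero, let

$$\Psi=\sum_{\rm active}\Big[\frac H2(|\theta^i|-\tau_0)_+^2-w^i_*\theta^i\Big].$$

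This starts at zero and is at least $-\sqrt k\tau_0-kM/2$. Its gradient is $-v$, which is $H$-Lipschitz in $\theta$. Whp $\sum_{\rm active}(x^i_t)^2\le2k$ at all times, since $k\gg\Lambda$. Then

$$\Psi_{t+1}-\Psi_t\le-e_t(e_t-\nu_t)+e_t^2/M.$$

Whp $\sum\nu_t^2=O(\varepsilon^2T_*)=o(kL)$. Summing and applying the Cauchy–Schwarz inequality gives

$$\sum_{t<3T_*}e_t^2\le(1+o(1))\sqrt k\,\tau_0.$$

These errors are independent of the null inputs. Given the errors, each null $\theta^i$ is a Gaussian random walk. It leaves $[-\tau_0,\tau_0]$ with probability at most

$$2\exp\Big(-\frac{\tau_0^2}{2\sum e_t^2}\Big)\le n^{-1-\delta+o(1)}.$$

Whp none of them leaves, and then the modified process coincides with (17). ∎

Letting $\delta\to0$ sufficiently slowly shows that both constants in Theorem IV.1 are exact.

## VI. CONCLUSIONS AND FUTURE WORK

Under (1) and (4), the least worst-case acquisition time of an admissible filter is $(\frac12+o(1))k\ln n/\varepsilon$. A linear gain with a floor and a clip attains it, so a more elaborate admissible prior cannot improve the leading term. Mirror descent is four times slower even with its best parameterization.

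Suppose that the target excess MSE is a fixed fraction of the noise power. The optimal time is then proportional to $1/\sigma$, and it doubles for each additional 6 dB of peak signal-to-noise ratio. Within this class, no prior can take the place of schedules and restarts such as those in [7] and [8].

The lower bound does not cover steep or nonmonotone gains, normalization across taps, or unbounded overshoot. The model also excludes tapped-delay-line regressors, and (4) excludes sparsity proportional to a power of $n$. The optimal time in those settings is not determined here.

## APPENDIX

*Proof of Lemma III.1:* Part (a) follows from a union bound over $O(T_*^2)$ standard normals and from (5), since $|v^i|\le r$.

For (b), the process $\exp(\lambda\sum m_j-\frac12\lambda^2\sum e_j^2)$ is a supermartingale from each starting time. Apply the maximal inequality at level $T_*^4$ to all active taps, all starting times, and all $\lambda=\pm2^j$ with integer $|j|\le T_*$. Whp,

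$$\Big|\sum m_j\Big|\le\frac{|\lambda|}2\sum e_j^2+\frac{4\Lambda}{|\lambda|}$$

for all these choices. Optimizing over $\lambda$ gives (b).

For (c), fix a tap. The variables $\zeta_0,\xi_0,\zeta_1,\xi_1,\dots$ are independent standard normals. For fixed weights $c_j\ge0$, [19, Lemma 1] states that

$$P\Big(\sum c_j(\xi_j^2-1)>2\|c\|_2\sqrt y+2\|c\|_\infty y\Big)\le e^{-y}.$$

Condition on the $\zeta_j$, and take $c_j=\zeta_j^2\le9\Lambda$ and $y=4\Lambda$. Then $\|c\|_2^2\le9\Lambda U$. A union bound over taps and intervals gives (c). ∎

*Derivation of (18):* By (5), $D=\sum m_j+\sum(\Delta\theta_j-g_j)$. Since $2\sqrt{kMU}\le U+1/H$, Lemma III.1(b) gives

$$\Big|\sum m_j\Big|\le CaR\sqrt{\Lambda/M}\,(U+1/H)+1/T_*=o(aR)(U+1/H).$$

Together with concavity, this proves the one-sided statements.

For the two-sided bound, (6) and Lemma III.1(a) give $|\Delta\theta-g|\le(1+O(\omega))\mu g^2/2$. By (5),

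$$g^2\le(1+\sqrt\omega)R^2\zeta^2\xi^2+(2/\sqrt\omega)\,v^2\zeta^4 .$$

Since $\mu|v|\zeta^2=O(\omega)$, the second term contributes $O(\sqrt\omega)\sum|v_j|\zeta_j^2$. By Lemma III.1(c), $\mu R^2\le4aR$, and $\Lambda^2=o(k)$, the first contributes at most $\mu R^2U/2+o(aR)(U+1/H)$.

Finally, one step changes $w$ by at most $36H\Lambda R=o(aR)$. Take $\iota\to0$ to dominate all these $o(1)$ factors and $M/L$. ∎
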